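\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{\bf Entanglement improves multiple description coding:\\
exact regions for uniform bits and qubits without excess rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender compresses uniformly random bits into $k$ classical messages, and one receiver estimates the bits from whichever messages arrive. This is the binary multiple description problem. It is also a basic case of centralised multi link measurement compression without feedback. We let the two parties share entanglement, and determine the exact rate distortion region when there is no excess rate, i.e.\ when the total rate is the least that the complete set of links requires. The result holds for every $k$ and covers all $2^k-1$ link patterns. For two links of rate $1/2$ which together are lossless, the optimal error rate of a single link falls from the classical value $(\sqrt2-1)/2\approx0.207$ of Berger and Zhang to exactly $\sin^2(\pi/8)\approx0.146$. Thus entanglement strictly enlarges the region of this classical source coding problem. The new optimum needs a centralised receiver: if the two single link decoders act on separate registers, no entangled state takes them both below $1/6$. We also determine the region without excess rate for sending maximally mixed qubits over $k$ classical links, with prescribed bit and phase error rates for every link pattern.
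\end{abstract}

\section{Introduction}\label{sec:intro}

When a quantum system is measured in one place and the outcome is wanted in another, the outcome can usually be compressed. Winter \cite{Winter} found the optimal rates, and Wilde et al.\ \cite{WHBH} showed how they fall when the receiver has quantum side information. Chakraborty, Padakandla and Sen \cite{CPS} introduced the \emph{centralised multi link} version of the task. There Alice is joined to a single receiver Bob by two links, either of which may be turned off. They proved an achievable region by covering with independent codebooks, and Bernard and Padakandla \cite{BP} recently obtained more general inner bounds. In both works, the outputs wanted under the different link patterns are parts of the outcome of one joint measurement.

A centralised receiver, however, meets only one link pattern in each run. If he holds a quantum system, he can see which messages arrive and only then decide how to measure it. The measurements for different patterns need not be compatible. We ask what this freedom is worth when Bob's system is just entanglement shared with Alice, independent of the source.

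We begin with the most classical instance. Alice measures $n$ maximally mixed qubits in a fixed basis, so that she holds $n$ uniform bits. She sends a classical message of rate $R_i$ on link $i\in[k]$. If the links in $J\subseteq[k]$ are on, Bob must estimate the bits with error rate at most $D_J\in[0,1/2]$. Alice does not know $J$. Unlike in \cite{CPS}, Bob's decoding may depend on $J$, Alice need not learn his output, and the shared resource survives when a link fails.

Without entanglement, this is the binary \emph{multiple description} problem studied by Wolf, Wyner and Ziv \cite{WWZ}. Write $x(J)=\sum_{i\in J}x_i$ for $x\in\mathbb R^k$, and let $h$ be the binary entropy. Every code, with or without entanglement, obeys the cut set bound $R(J)\ge1-h(D_J)$. In particular, entanglement is useless on a single link. One says that there is \emph{no excess rate} if
\begin{equation}\label{eq:noexcess}
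R([k])=1-h(D_{[k]}),
\end{equation}
so that the protection against failure costs nothing when all links work. The standard test case has two links of rate $1/2$ which together recover the source. Wolf, Wyner and Ziv showed that one of the two links must then have error rate at least $1/6$, and Berger and Zhang \cite{BZ} proved that the optimum is $(\sqrt2-1)/2$. Ahlswede \cite{Ahlswede} showed that, for two links without excess rate, the region of El Gamal and Cover \cite{EGC} is optimal for general memoryless sources. With excess rate, even the best standard inner bound is not always tight \cite{BCL}.

Entanglement is known to help in some other classical network problems, notably multiple access channels \cite{LALS,YJ}. We know of no earlier treatment of multiple descriptions with entanglement. Our main theorem solves the uniform binary problem under \eqref{eq:noexcess}, for any number of links. It is stated in terms of the function
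\[
\psi(x):=1-h\Big(\frac{1-\sqrt x}{2}\Big),\qquad 0\le x\le1 .
\]
A \emph{weight vector} is a vector $w\in\mathbb R^k$ with $w_i\ge0$ and $w([k])\le1$. Codes and achievability are defined formally in Section~\ref{sec:code}.

\begin{theorem}[Uniform bits]\label{thm:bits}
Let $k\ge2$ and assume \eqref{eq:noexcess}. The rates $(R_i)$ and error rates $(D_J)$ are achievable with shared entanglement if and only if there is a weight vector $w$ such that
\begin{equation}\label{eq:region}
(1-2D_J)^2\le w(J)\quad\text{and}\quad\psi(w(J))\le R(J)
\qquad\text{for all nonempty }J\subseteq[k].
\end{equation}
Condition \eqref{eq:region} is sufficient even without \eqref{eq:noexcess}. The code uses $\lfloor k/2\rfloor$ EPR pairs per source bit. For every $J$, the joint law of the source and Bob's output has vanishing $\ell_1$ distance from the law given by $n$ uses of a binary symmetric channel with crossover probability $D_J$.
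\end{theorem}

The last sentence says that the links in $J$ faithfully simulate the qubit POVM $\{(\I\pm(1-2D_J)\mathsf Z)/2\}$ on the maximally mixed state. Here $\mathsf X$ and $\mathsf Z$ denote Pauli matrices. The converse needs only the average error rates.

\begin{corollary}\label{cor:cases}
With shared entanglement the following hold for uniform bits.
\begin{enumerate}
\item For two links with $R_1+R_2=1-h(D_{12})$, the region is
\[
R_1\ge1-h(D_1),\qquad R_2\ge1-h(D_2),\qquad
(1-2D_1)^2+(1-2D_2)^2\le(1-2D_{12})^2 .
\]
\item For $k$ links of rate $1/k$ with $D_{[k]}=0$, the least error rate that can be guaranteed for every set of $j$ links is $(1-\sqrt{j/k})/2$. One sequence of codes attains it for all $j$.
\item For any rates with total $\bar R=R([k])\in(0,1]$, the values $(1-2D_J)^2=R(J)\,\psi^{-1}(\bar R)/\bar R$ are simultaneously achievable. No code exceeds $(2\ln2)R(J)$ for any $J$. The ratio of these bounds is at least $0.72$ and tends to $1$ as $\bar R\to0$.
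\end{enumerate}
\end{corollary}

Next we show that the centralised receiver matters. Call a two link code \emph{separated} if Bob's share has two parts $E_1,E_2$ and the decoder for link $i$ alone acts only on $E_i$. The shared state and the decoder for both links remain arbitrary. Codes using only shared randomness are separated, since coins can be copied. The classical bound of \cite{WWZ} extends to this larger class.

\begin{theorem}[Separated decoders]\label{thm:separated}
If a point with $D_1+2D_2\le1/2$ is achievable for uniform bits by separated codes, then
\[
R_1+R_2\ge2-h(D_{12})-h(D_1+2D_2).
\]
The same holds with the links exchanged. Consequently, for $R_1+R_2=1$ and $D_{12}=0$, separated codes achieve no point of the optimal arc $(1-2D_1)^2+(1-2D_2)^2=1$ with $D_1,D_2>0$.
\end{theorem}

For the test case $R_1=R_2=1/2$, $D_{12}=0$, the least common value of $D_1$ and $D_2$ is as follows.
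\begin{center}
\begin{tabular}{lll}
\hline
No entanglement & $(\sqrt2-1)/2\approx0.207$ & \cite{BZ}\\
Entanglement, separated decoders & at least $1/6\approx0.167$ & Theorem~\ref{thm:separated}\\
Entanglement, centralised receiver & $\sin^2(\pi/8)\approx0.146$ & Theorem~\ref{thm:bits}\\
Cut set bound, met by non-signalling boxes & $h^{-1}(1/2)\approx0.110$ & Appendix~\ref{app:ns}\\
\hline
\end{tabular}
\end{center}
For unequal links the ratio of the error rates is unbounded. Keep $R_1+R_2=1$ and $D_{12}=0$, and ask for $D_2=(1-c)/2$ with $c$ small. Separated codes need $D_1\ge c/4$ for any split of the rate. With entanglement and $R_2=c^2$, one gets $D_1=(1-\sqrt{1-c^2})/2\approx c^2/4$.

Our last theorem concerns a quantum source. Alice holds $n$ qubits, each maximally entangled with a reference qubit, and Bob must output $n$ qubits. Let $D_J^z$ and $D_J^x$ bound his bit and phase error rates when the links in $J$ are on. This amounts to compressing two incompatible measurements at once. When $D^x_{[k]}=D^z_{[k]}=0$, it asks how well teleportation can survive the loss of some of its classical messages.

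\begin{theorem}[Maximally mixed qubits]\label{thm:qubits}
Let $k\ge2$ and assume that there is no excess rate, i.e.\ $R([k])=2-h(D^x_{[k]})-h(D^z_{[k]})$. The point is achievable with shared entanglement if and only if there are weight vectors $w^x,w^z$ such that, for all nonempty $J\subseteq[k]$,
\[
(1-2D^x_J)^2\le w^x(J),\qquad(1-2D^z_J)^2\le w^z(J),\qquad
\psi(w^x(J))+\psi(w^z(J))\le R(J).
\]
\end{theorem}

For example, the two bits per qubit used in teleportation can be divided equally between two links so that either link alone gives bit and phase error rates $\sin^2(\pi/8)$.

We do not determine the regions when the total rate is in excess. We also leave open whether entanglement helps separated decoders at all.

\subsection{The Code}

Take two links and a source sign $s$. Given signs $a_1,a_2$, consider the qubit state
\[
\frac12\Big(\I+s\,\frac{a_1\mathsf Z+a_2\mathsf X}{\sqrt2}\Big).
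\]
A receiver who knows both signs can read $s$ perfectly. If he knows only $a_1$ he measures $a_1\mathsf Z$, and if he knows only $a_2$ he measures $a_2\mathsf X$. Either way he errs with probability $\sin^2(\pi/8)$. These states, and their versions with $k$ anticommuting observables, are familiar from Tsirelson's work \cite{Tsirelson} and from random access codes \cite{ANTV,CKKS}.

Sending $a_1$ and $a_2$ would cost two bits per source bit, which is twice the budget. But the average of the state over $a_1,a_2$ is maximally mixed for each $s$. Hence $(a_1,a_2)$ is the outcome of a measurement on Alice's half of an EPR pair, and this measurement can be compressed over two links with independent codebooks, as in \cite{CPS}. The compression needs one bit in total and $\psi(1/2)\approx0.399$ bits on each link, so it fits the budget.

\subsection{The Converse}

Without excess rate, the messages $M_i$ are nearly independent given Bob's share $E$. Following Ozarow \cite{Ozarow} (see \cite{KOP} for binary sources), we introduce a noisy copy $V^n$ of the source. For two links, strong subadditivity then gives
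\[
I(V^n:M_1E)+I(V^n:M_2E)\le I(V^n:M_1M_2E)+o(n).
\]
As the copy becomes very noisy, this turns into the quadratic inequality of Corollary~\ref{cor:cases}. Quadratic Bell inequalities follow from information causality by a similar limit \cite{IC,ABPS,MP}.

For $k$ links, the same limit produces a supermodular set function lying above $(1-2D_J)^2$. A version of Mrs.\ Gerber's lemma with quantum side information places it below the submodular function $\psi^{-1}(R(J))$. Frank's sandwich theorem gives an additive function between the two, and its coefficients are the weights which the code needs.

\subsection{Organisation}

Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:tools} proves three lemmas. Section~\ref{sec:code} defines the problem and constructs the code at a fixed block length. Section~\ref{sec:iid} proves the converse and derives the three theorems.

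\section{Preliminaries: Relevant Quantities}\label{sec:prelim}

\subsection{Notation and Some Basics}

Logarithms are to base $2$ and all registers are finite dimensional. On $\mathbb C^N$ we write $\tr=\Tr/N$ for the normalised trace. The positive part of a Hermitian operator $K$ is $K_+$. Bits are written as signs $\pm1$. The expansion
\[
\psi(x)=\frac1{\ln2}\sum_{j\ge1}\frac{x^j}{2j(2j-1)}
\]
shows that $\psi$ is an increasing convex bijection of $[0,1]$. For $\alpha,x\in[0,1]$ it also gives
\begin{equation}\label{eq:psi}
\psi(\alpha x)\le\alpha\psi(x),\qquad
\frac{x}{2\ln2}\le\psi(x)\le x,\qquad
\lim_{\eta\to0}\frac{\psi(\eta^2x)}{\psi(\eta^2)}=x .
\end{equation}

\begin{fact}[Jordan--Wigner matrices]\label{fact:gamma}
For $k\ge2$ there are traceless Hermitian unitaries $\gamma_1,\dots,\gamma_k$ on $\lfloor k/2\rfloor$ qubits which pairwise anticommute. They satisfy $\tr\gamma_i\gamma_j=\delta_{ij}$ and $(\sum_ix_i\gamma_i)^2=(\sum_ix_i^2)\I$ for real $x_i$.
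\end{fact}

\subsection{Entropic Facts}

We use data processing and strong subadditivity freely. The \emph{error rate} between two random strings $S^n,X^n\in\{\pm1\}^n$ is $\frac1n\sum_t\Pr[S_t\ne X_t]$.

\begin{fact}[Fano]\label{fact:fano}
If $S^n$ and $X^n$ have error rate $e$, then $H(S^n|X^n)\le nh(e)$. Hence, if $S^n$ is uniform and $X^n$ is obtained by measuring a register $W$, then
\[
I(S^n:W)\ge n(1-h(e))=n\,\psi\big((1-2e)^2\big).
\]
\end{fact}

\begin{fact}[Frenkel's formula \cite{Frenkel}, in the form of \cite{HT}]\label{fact:frenkel}
For states $\rho,\sigma$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,
\[
D(\rho\|\sigma)=\frac1{\ln2}\int_1^\infty\Big(\frac{\Tr(\rho-y\sigma)_+}{y}+\frac{\Tr(\sigma-y\rho)_+}{y^2}\Big)\,dy .
\]
\end{fact}

\begin{fact}[Uncertainty relation \cite{BCCRR}]\label{fact:uncertainty}
Let $G$ consist of $n$ qubits, and let $S^x,S^z$ be the outcomes of measuring all of them in the $\mathsf X$ basis or all of them in the $\mathsf Z$ basis. For any state on $GW$,
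\[
H(S^x|W)+H(S^z|W)\ge n+H(G|W).
\]
If $G$ is maximally mixed, this reads $I(S^x:W)+I(S^z:W)\le I(G:W)$.
\end{fact}

\subsection{Submodular Functions}

A function $u$ on the subsets of $[k]$ is \emph{submodular} if $u(J\cup J')+u(J\cap J')\le u(J)+u(J')$ for all $J,J'$. It is \emph{supermodular} if $-u$ is submodular. If all $x_i\ge0$, then a concave function of $x(J)$ is submodular and a convex function of $x(J)$ is supermodular.

\begin{fact}[Frank's sandwich theorem \cite{Frank}]\label{fact:frank}
Let $g$ be supermodular and $u$ submodular, with $g\le u$ and $g(\emptyset)=u(\emptyset)=0$. Then some $w\in\mathbb R^k$ satisfies $g(J)\le w(J)\le u(J)$ for all $J\subseteq[k]$.
\end{fact}

\section{Technical Tools}\label{sec:tools}

The three lemmas of this section adapt known techniques. We prove them in the forms that we need.

\subsection{A Covering Lemma for Independent Codebooks}

The first lemma plays the role of the sequential covering lemma of \cite{CPS}. Its proof uses the mean zero decomposition of Cheng, Gao and Berta \cite{CGB}, found independently as a telescoping argument by Colomer and Winter \cite{CW}; see also \cite{Sen}. Since our target state is maximally mixed, a plain truncation suffices.

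\begin{lemma}\label{lem:cover}
Let $a=(a_1,\dots,a_k)$ have independent components with finite ranges. Let $F(a)\ge0$ be operators on $\mathbb C^N$ with $\E F(a)=\I$, and let $F_J(a_J)$ be the average of $F$ over the components outside $J$. For each $i$ draw independent copies $a_i(1),\dots,a_i(L_i)$ of $a_i$, independently over $i$. Put $L_J=\prod_{i\in J}L_i$ and
\[
\overline F=\frac1{L_{[k]}}\sum_{m_1,\dots,m_k}F\big(a_1(m_1),\dots,a_k(m_k)\big).
\]
Then, for any thresholds $\lambda_J>0$,
\[
\E\tr|\overline F-\I|\le\sum_{J\ne\emptyset}\bigg(\sqrt{\frac{\lambda_J}{L_J}}+2^{|J|}\,\E\tr\big[F_J\,\mathbf 1\{F_J>\lambda_J\}\big]\bigg).
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote averaging over $a_i$, and let $\mathcal P_J=\prod_{i\in J}(1-\E_i)$. Expanding $\prod_i(\E_i+(1-\E_i))$ gives
\[
F=\I+\sum_{J\ne\emptyset}\mathcal P_JF_J .
\]
So $\overline F-\I$ is the sum, over nonempty $J$, of the average of $\mathcal P_JF_J$ over the $L_J$ tuples $m_J$. Fix $J$ and write $F_J=F'+F''$, where $F''=F_J\mathbf 1\{F_J>\lambda_J\}$.

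The operator $\mathcal P_JF''$ is a signed sum of $2^{|J|}$ averages of $F''\ge0$. By the triangle inequality, it contributes at most $2^{|J|}\E\tr F''$.

Now let $G=\mathcal P_JF'$. The map $\mathcal P_J$ is an orthogonal projection for the inner product $\E\tr(K^\dagger K')$. Therefore
\[
\E\tr G^2\le\E\tr (F')^2\le\lambda_J\,\E\tr F_J=\lambda_J .
\]
Moreover, $G$ has mean zero in each of its arguments. Suppose that $m_J$ and $m'_J$ differ at position $i$. Then $a_i(m_i)$ occurs only in the first of the two terms $G(a_J(m_J))$ and $G(a_J(m'_J))$, and averaging over it shows that the terms are orthogonal. The average $\overline G$ of the $L_J$ terms thus satisfies $\E\tr\overline G^2\le\lambda_J/L_J$. By Cauchy--Schwarz, $\E\tr|\overline G|\le\sqrt{\lambda_J/L_J}$.
\end{proof}

\subsection{From a Covering to a Measurement}

As in \cite{CPS}, Uhlmann's theorem turns an approximate covering into a POVM.

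\begin{lemma}\label{lem:steer}
Let $\sigma^{ME}$ be a state which is classical on $M$, let $\dim E=N$, and put $\delta=\|\sigma^E-\I/N\|_1$. If Alice holds a register maximally entangled with $E$, she has a measurement with outcome $M$ whose resulting state $\omega^{ME}$ satisfies $\|\omega^{ME}-\sigma^{ME}\|_1\le2\sqrt\delta$.
\end{lemma}

\begin{proof}
The fidelity $\|\sqrt{\sigma^E}\sqrt{\I/N}\|_1$ is at least $1-\delta/2$. By Uhlmann's theorem, some extension $\omega^{ME}$ of $\I/N$ has the same fidelity with $\sigma^{ME}$. Dephasing $M$ preserves the marginal on $E$ and does not lower the fidelity, so we may take $\omega=\sum_m\proj m\otimes\omega_m$. Then
\[
\|\omega-\sigma\|_1\le2\sqrt{1-(1-\delta/2)^2}\le2\sqrt\delta .
\]
The operators $N\omega_m^{\mathsf T}$ form a POVM. Measuring it on Alice's register produces $\omega$.
\end{proof}

\subsection{Information about a Noisy Copy}

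The next lemma is a weak form of Mrs.\ Gerber's lemma \cite{WZ} with quantum side information. It is a direct consequence of Frenkel's formula. Here the side information is independent of the noise; the harder case where it is not is studied in \cite{HR}.

For $\eta\in(0,1]$, an \emph{$\eta$-copy} $V^n$ of $S^n$ is obtained by flipping each sign with probability $(1-\eta)/2$, independently of everything else.

\begin{lemma}\label{lem:gerber}
Let $S^n$ be uniform on $\{\pm1\}^n$, let $W$ be a quantum register correlated with it, and let $V^n$ be an $\eta$-copy of $S^n$. Then
\[
\frac1nI(V^n:W)\le\psi(\eta^2)\;\psi^{-1}\Big(\frac1nI(S^n:W)\Big).
\]
\end{lemma}

\begin{proof}
First let $n=1$. We claim that there is a probability measure $\nu$ on $[0,1]$, independent of $\eta$, such that
\begin{equation}\label{eq:mixture}
I(V:W)=\int\psi(\eta^2x^2)\,d\nu(x)\qquad\text{for all }\eta\in(0,1].
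\end{equation}
Write the two conditional states of $W$ as $\rho\pm\theta$. For $c\ge0$ define
\[
p(c)=\Tr(\theta-c\rho)_++\Tr(-\theta-c\rho)_+
=\tfrac12\big(\|\theta-c\rho\|_1+\|\theta+c\rho\|_1\big)-c .
\]
We have $2I(V:W)=D(\rho+\eta\theta\|\rho)+D(\rho-\eta\theta\|\rho)$. So Fact~\ref{fact:frenkel} gives
\begin{equation}\label{eq:linear}
I(V:W)=\frac{\eta}{2\ln2}\int_1^\infty\Big[p\Big(\frac{y-1}{\eta}\Big)+p\Big(\frac{y-1}{y\eta}\Big)\Big]\frac{dy}{y},
\end{equation}
which is linear in $p$.

The function $p$ is continuous, convex and nonincreasing. It vanishes for $c\ge1$, since $\pm\theta\le\rho$. The triangle inequality gives $p(c)\ge p(0)-c$, so its right derivative at $0$ is at least $-1$. Its second derivative is therefore a measure on $(0,1]$ of mass at most $1$. Placing the remaining mass at $0$, we get a probability measure $\nu$ with
\[
p(c)=\int(x-c)_+\,d\nu(x).
\]
If $W$ is the output of a binary symmetric channel with crossover probability $(1-x)/2$, then $p(c)=(x-c)_+$ and $I(V:W)=\psi(\eta^2x^2)$. Now \eqref{eq:mixture} follows from \eqref{eq:linear} and Tonelli's theorem.

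For general $n$, the chain rule and data processing give
\[
I(V^n:W)=\sum_tI(V_t:WV^{t-1})\le\sum_tI(V_t:WS^{t-1}),
\]
with equality when $\eta=1$. Apply \eqref{eq:mixture} to each $S_t$ with side information $WS^{t-1}$, and let $\nu$ now be the average of the $n$ measures. By \eqref{eq:psi},
\[
\frac1nI(V^n:W)\le\int\psi(\eta^2x^2)\,d\nu\le\psi(\eta^2)\int x^2\,d\nu .
\]
By Jensen's inequality, $\psi(\int x^2d\nu)\le\int\psi(x^2)\,d\nu=\frac1nI(S^n:W)$. The lemma follows.
\end{proof}

\section{Centralised Multi Link Compression with Entanglement}\label{sec:code}

\subsection{The Problem}

\begin{definition}\label{def:code}
Let $S^n$ be uniform on $\{\pm1\}^n$. A \emph{code} with message sizes $L_1,\dots,L_k$ consists of
\begin{enumerate}
\item a state on $\bar EE$ which is independent of $S^n$, where Alice holds $\bar E$ and Bob holds $E$;
\item for each $s^n$, a POVM on $\bar E$ with outcome $M=(M_1,\dots,M_k)\in\prod_i[L_i]$;
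\item for each nonempty $J\subseteq[k]$ and each value of $M_J$, a POVM on $E$ with outcome $X_J^n\in\{\pm1\}^n$.
\end{enumerate}
A point $((R_i),(D_J))$ with $R_i\ge0$ and $D_J\in[0,1/2]$ is \emph{achievable} if there is a sequence of codes with $n\to\infty$ such that $\limsup\frac1n\log L_i\le R_i$ for all $i$, and the error rate between $S^n$ and $X_J^n$ has limit superior at most $D_J$ for all $J$. The dimension of $E$ may grow arbitrarily fast.
\end{definition}

In the qubit problem, Alice instead holds qubits $A^n$, and each $A_t$ is in the state $(|00\rangle+|11\rangle)/\sqrt2$ with a reference qubit $\bar A_t$. She obtains $M$ by measuring $A^n\bar E$. Given $J$ and $M_J$, Bob applies a channel from $E$ to $n$ qubits. His \emph{bit error rate} is the probability, averaged over $t$, that output qubit $t$ and $\bar A_t$ disagree when both are measured in the $\mathsf Z$ basis. The \emph{phase error rate} uses the $\mathsf X$ basis. Achievability is defined as before, with bounds $D_J^z,D_J^x\in[0,1/2]$.

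\subsection{The Code at a Fixed Block Length}

\begin{proposition}\label{prop:code}
Let $k\ge2$, and fix a weight vector $w$, integers $n,L_1,\dots,L_k\ge1$ and thresholds $\lambda_J>0$. For each nonempty $J$, let $\xi_{J,1},\dots,\xi_{J,n}$ be independent signs with mean $\sqrt{w(J)}$. Put
\[
\varepsilon=\sum_{J\ne\emptyset}\bigg(\sqrt{\frac{\lambda_J}{L_J}}
+2^{|J|}\Pr\Big[\prod_{t=1}^n\big(1+\xi_{J,t}\sqrt{w(J)}\big)>\lambda_J\Big]\bigg).
\]
There is a code with these message sizes, using $n\lfloor k/2\rfloor$ EPR pairs, with the following property. For every nonempty $J$, the law of $(S^n,X_J^n)$ is within $2\sqrt\varepsilon$ in $\ell_1$ norm of the law given by $n$ uses of a binary symmetric channel with crossover probability $(1-\sqrt{w(J)})/2$.
\end{proposition}

\begin{proof}
\textbf{POVM construction.} Bob's register $E$ consists of $n$ blocks of $\lfloor k/2\rfloor$ qubits. Let $N$ be its dimension. Let $a_1,\dots,a_k$ be independent and uniform on $\{\pm1\}^n$. For a source string $s$ define
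\[
F^s(a)=\bigotimes_{t=1}^n\Big(\I+s_t\sum_{i=1}^k\sqrt{w_i}\,a_{i,t}\,\gamma_i\Big).
\]
By Fact~\ref{fact:gamma} and $w([k])\le1$, we have $F^s(a)\ge0$ and $\tr F^s(a)=1$. Also $\E F^s(a)=\I$. When $w(J)>0$, put
\[
O_{J,t}(a_J)=\frac1{\sqrt{w(J)}}\sum_{i\in J}\sqrt{w_i}\,a_{i,t}\,\gamma_i .
\]
This is a traceless Hermitian unitary. Averaging $F^s$ over the components outside $J$ gives
\[
F^s_J(a_J)=\bigotimes_{t=1}^n\big(\I+s_t\sqrt{w(J)}\,O_{J,t}(a_J)\big),
\]
which is read as $\I$ when $w(J)=0$. Its eigenvalues are $\prod_t(1+z_t\sqrt{w(J)})$ for $z\in\{\pm1\}^n$, and each $z$ accounts for a fraction $2^{-n}$ of the dimension. Hence $\tr[F^s_J\mathbf 1\{F^s_J>\lambda_J\}]$ equals the probability in the definition of $\varepsilon$.

Draw the $k$ codebooks as in Lemma~\ref{lem:cover}, using the same codebooks for every $s$. Define the \emph{ideal state}
\[
\sigma_s^{ME}=\frac1{L_{[k]}}\sum_m\proj m\otimes\frac{F^s\big(a_1(m_1),\dots,a_k(m_k)\big)}{N},
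\]
and let $\delta_s=\|\sigma_s^E-\I/N\|_1$. Lemma~\ref{lem:cover} gives $\E\delta_s\le\varepsilon$ for every $s$. So we can fix codebooks with $2^{-n}\sum_s\delta_s\le\varepsilon$. On input $s$, Alice performs the measurement of Lemma~\ref{lem:steer} and sends $M_i$ on link $i$. By concavity of the square root, the actual state of $S^nME$ is within $2\sqrt\varepsilon$ of $2^{-n}\sum_s\proj s\otimes\sigma_s$ in trace norm.

\medskip\noindent\textbf{Bob's decoding.} If $w(J)=0$, Bob outputs uniform signs. Otherwise he looks up the codewords $a_i(m_i)$ for $i\in J$ and measures $O_{J,t}$ on block $t$, for each $t$. In the ideal state, conditioned on $s$ and $m$, the blocks are in a product state. So the outcomes are independent, and outcome $t$ has mean
\[
\tr\Big[O_{J,t}\Big(\I+s_t\sum_{i=1}^k\sqrt{w_i}\,a_{i,t}\,\gamma_i\Big)\Big]
=\frac{s_t\sum_{i\in J}w_i}{\sqrt{w(J)}}=s_t\sqrt{w(J)} .
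\]
This is exactly the required channel. Measurement does not increase the trace norm, which proves the bound for the actual state.
\end{proof}

\section{Asymptotic IID Analysis}\label{sec:iid}

\subsection{The Main Converse Step}

Write $W_J=M_JE$ for everything Bob holds when the links in $J$ are on, so that $W_\emptyset=E$. Define
\[
\Delta_n=\sum_{i=1}^kH(M_i|E)-H(M_{[k]}|E)\ge0 .
\]

\begin{proposition}\label{prop:converse}
Consider a sequence of states on $S^nM_1\cdots M_kE$ with $n\to\infty$, classical on $S^n$ and $M$, in which $S^n$ is uniform and independent of $E$. Assume that $\Delta_n=o(n)$ and that $f(J)=\lim\frac1nI(S^n:W_J)$ exists for all $J$. Assume also that, for each nonempty $J$, some measurement of $W_J$ estimates $S^n$ with error rate at most $D_J+o(1)$, where $D_J\le1/2$. Then:
\begin{enumerate}
\item The function $f$ is supermodular and $f(\emptyset)=0$.
\item If $r_i\ge0$, $r([k])\le1$ and $f(J)\le r(J)$ for all $J$, then some weight vector $w$ satisfies
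\[
(1-2D_J)^2\le w(J)\le\psi^{-1}(r(J))\qquad\text{for all nonempty }J .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1]$ and let $V^n$ be an $\eta$-copy of $S^n$. It is independent of $E$, so
\[
I(V^n:W_J)=H(M_J|E)-H(M_J|EV^n).
\]
Subadditivity gives $H(M_J|E)\le\sum_{i\in J}H(M_i|E)$ and $H(M_{[k]}|E)\le H(M_J|E)+\sum_{i\notin J}H(M_i|E)$. Hence
\[
0\le\sum_{i\in J}H(M_i|E)-H(M_J|E)\le\Delta_n .
\]
So $I(V^n:W_J)$ is within $\Delta_n$ of
\[
\sum_{i\in J}H(M_i|E)-H(M_J|EV^n).
\]
By strong subadditivity, this last function of $J$ is supermodular. Since $\Delta_n=o(n)$, every limit point of the functions $J\mapsto\frac1nI(V^n:W_J)$ is supermodular and vanishes at $\emptyset$. The case $\eta=1$ proves part 1.

For part 2, choose such a limit point for each $\eta$ and divide it by $\psi(\eta^2)$. Call the result $g_\eta$. An estimate with error rate $e$ against $S^n$ has error rate $(1-\eta(1-2e))/2$ against $V^n$. Therefore Fact~\ref{fact:fano} and Lemma~\ref{lem:gerber} give
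\[
\frac{\psi\big(\eta^2(1-2D_J)^2\big)}{\psi(\eta^2)}\le g_\eta(J)\le\psi^{-1}(f(J))\le\psi^{-1}(r(J)).
\]
The functions $g_\eta$ take values in $[0,1]$, so they have a limit point $g$ as $\eta\to0$. It is supermodular with $g(\emptyset)=0$. By \eqref{eq:psi},
\[
(1-2D_J)^2\le g(J)\le\psi^{-1}(r(J)).
\]
The right hand side is submodular because $\psi^{-1}$ is concave. Fact~\ref{fact:frank} now gives $w$ with $g(J)\le w(J)\le\psi^{-1}(r(J))$. Taking $J=\{i\}$ shows that $w_i\ge0$, and taking $J=[k]$ shows that $w([k])\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bits}}

\begin{proof}
\textbf{Achievability.} Assume \eqref{eq:region}, and apply Proposition~\ref{prop:code} with
\[
L_i=\big\lceil2^{nR_i+2n^{3/4}}\big\rceil,\qquad\lambda_J=2^{n\psi(w(J))+n^{3/4}} .
\]
Then $\lambda_J/L_J\le2^{-n^{3/4}}$. The variables $\log(1+\xi_{J,t}\sqrt{w(J)})$ are iid with mean $\psi(w(J))$ and finite variance. (If $w(J)=1$, they equal $1$ almost surely.) By Chebyshev's inequality, $\varepsilon\to0$. Finally $(1-\sqrt{w(J)})/2\le D_J\le1/2$, so Bob can raise the crossover probability to exactly $D_J$ by adding independent flips.

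\medskip\noindent\textbf{Converse.} Take a sequence of codes achieving the point. Alice's measurement does not change the marginal on $S^nE$, so $S^n$ is independent of $E$. Since $M$ is classical,
\begin{equation}\label{eq:rate}
I(S^n:W_J)=I(S^n:M_J|E)\le H(M_J|E)\le\sum_{i\in J}\log L_i\le nR(J)+o(n).
\end{equation}
By Fact~\ref{fact:fano},
\begin{equation}\label{eq:fano}
I(S^n:W_J)\ge n(1-h(D_J))-o(n).
\end{equation}
Together these give the cut set bound. Under \eqref{eq:noexcess} they also give
\[
\Delta_n\le\sum_{i=1}^k\log L_i-I(S^n:W_{[k]})\le o(n).
\]
Pass to a subsequence on which the limits $f(J)$ exist. By \eqref{eq:rate}, part 2 of Proposition~\ref{prop:converse} applies with $r=R$, and it yields \eqref{eq:region}.
\end{proof}

\begin{remark}
The converse uses only the joint state of $S^nME$. It therefore also holds when Alice has the qubits $A^n$ in place of $S^n$, and $S^n$ is the outcome of measuring $\bar A^n$ in the $\mathsf Z$ basis. Thus Theorem~\ref{thm:bits} is exact for the measurement compression version of the problem as well.
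\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
Write $c_J=1-2D_J$.

1. Condition \eqref{eq:region} gives $\psi(c_i^2)\le R_i$ and $c_1^2+c_2^2\le w_1+w_2\le\psi^{-1}(R_1+R_2)=c_{12}^2$. Conversely, assume the three stated inequalities. Concavity of $\psi^{-1}$ gives $\psi^{-1}(R_1)+\psi^{-1}(R_2)\ge c_{12}^2$. So we can choose $w_i\in[c_i^2,\psi^{-1}(R_i)]$ with $w_1+w_2=c_{12}^2$, and this $w$ satisfies \eqref{eq:region}.

2. The average of $w(J)$ over all sets of size $j$ is at most $j/k$, which gives the lower bound. The weights $w_i=1/k$ attain it, since $\psi(x)\le x$.

3. Take $w_i=R_i\psi^{-1}(\bar R)/\bar R$. The first inequality of \eqref{eq:psi} gives $\psi(w(J))\le R(J)$. The cut set bound and \eqref{eq:psi} give $c_J^2\le(2\ln2)R(J)$ for every achievable point. The ratio $\psi^{-1}(\bar R)/(2\bar R\ln2)$ is at least $1/(2\ln2)>0.72$. It tends to $1$ because $\psi'(0)=1/(2\ln2)$.
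\end{proof}

\subsection{Proof of Theorem~\ref{thm:separated}}

For separated decoders, both single link outputs exist at the same time, so the triangle inequality used in \cite{WWZ} is available. We cannot condition on the shared state as one conditions on shared coins. Instead we compare the true experiment with one in which the first decoder receives an independent message.

\begin{proof}
By \eqref{eq:rate} and \eqref{eq:fano},
\begin{equation}\label{eq:iota}
\begin{aligned}
\iota:=I(M_1:M_2E)&=H(M_1)+H(M_2|E)-H(M_1M_2|E)\\
&\le n\big(R_1+R_2-1+h(D_{12})\big)+o(n).
\end{aligned}
\end{equation}
Write $S=S^n$. Run the second decoder on $M_2E_2$ and call its output $Y$. Let $T=d(S,Y)$, where $d$ is the Hamming distance, and let $\rho$ be the resulting state on $SYTM_1E_1$. Since $T$ is classical with $n+1$ values, data processing gives
\[
I(M_1:YTE_1)_\rho\le\iota+\log(n+1).
\]
Now run the first decoder on $M_1E_1$ and call its output $X$. Let $P$ be the law of $(S,X,Y,T)$ when this is done on $\rho$. Let $Q$ be the law when it is done on $\rho^{M_1}\otimes\rho^{SYTE_1}$. By data processing again,
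\begin{equation}\label{eq:PQ}
D(P_{XYT}\|Q_{XYT})\le\iota+\log(n+1).
\end{equation}
The second decoder did not touch $E_1$. This has two consequences. Under $P$, both $X$ and $Y$ have their true error rates against $S$. Under $Q$, the string $S$ is uniform and independent of $X$, because $\rho^{SE_1}$ is a product state.

Define $\widetilde P=P_{XYT}\,Q_{S|XYT}$. By \eqref{eq:PQ} it is well defined and absolutely continuous with respect to $Q$. So $T=d(S,Y)$ holds almost surely under $\widetilde P$, and
\[
\E_{\widetilde P}\,d(S,X)\le\E_PT+\E_P\,d(X,Y)
\le\E_P\,d(S,X)+2\,\E_P\,d(S,Y)\le n(D_1+2D_2)+o(n).
\]
Using Fact~\ref{fact:fano} and $D_1+2D_2\le1/2$, we get
\begin{align*}
D(P_{XYT}\|Q_{XYT})=D(\widetilde P\|Q)&\ge D(\widetilde P_{SX}\|Q_S\times Q_X)\\
&\ge n-H(S|X)_{\widetilde P}\ge n\big(1-h(D_1+2D_2)\big)-o(n).
\end{align*}
Combining this with \eqref{eq:iota} and \eqref{eq:PQ} proves the inequality. The other one follows by symmetry.

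If $R_1+R_2=1$ and $D_{12}=0$, the inequality forces $D_1+2D_2\ge1/2$. With $c_i=1-2D_i$, this says $c_1+2c_2\le2$. For a point on the arc with $D_1,D_2>0$, we may assume $0<c_1\le c_2$ by symmetry. Then $(c_1+2c_2)^2\ge5c_1^2+4c_2^2>4$, so the point is excluded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:qubits}}

\begin{proof}
\textbf{Achievability.} The function $\psi(w^x(J))$ is supermodular, and it lies below the submodular function $R(J)-\psi(w^z(J))$. Fact~\ref{fact:frank} gives a vector $r^x$ between them. Put $r^z=R-r^x$. Then $r^b(J)\ge\psi(w^b(J))\ge0$ for $b\in\{x,z\}$ and all $J$.

Alice performs the Bell measurements of teleportation. Her outcomes form two independent uniform strings, which specify Bob's $\mathsf X$ and $\mathsf Z$ corrections. She encodes the first string with the code of Theorem~\ref{thm:bits} for $(r^z,D^z)$, and the second with the code for $(r^x,D^x)$. The two codes use separate EPR pairs, and link $i$ carries the $i$th message of each. Bob decodes both strings and applies the corresponding corrections. Each wrong sign in the first string leaves a bit flip, and each wrong sign in the second leaves a phase flip. The error rates are therefore as required.

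\medskip\noindent\textbf{Converse.} Take a sequence of codes achieving the point. Let $S^x$ and $S^z$ be the outcomes of measuring $\bar A^n$ in the two bases. Each is uniform and independent of $E$. Measuring Bob's output in basis $b$ estimates $S^b$ with error rate at most $D_J^b+o(1)$. By Fact~\ref{fact:uncertainty}, and since $M$ is classical,
\begin{equation}\label{eq:qrate}
I(S^x:W_J)+I(S^z:W_J)\le I(\bar A^n:W_J)=I(\bar A^n:M_J|E)\le H(M_J|E)\le nR(J)+o(n).
\end{equation}
For $J=[k]$, Fact~\ref{fact:fano} and the assumption on the total rate show that the left hand side is at least $nR([k])-o(n)$. Hence $\Delta_n=o(n)$.

Pass to a subsequence on which all the limits $f^b(J)=\lim\frac1nI(S^b:W_J)$ exist. By part 1 of Proposition~\ref{prop:converse}, both $f^x$ and $f^z$ are supermodular. By \eqref{eq:qrate}, $f^x(J)\le R(J)-f^z(J)$, with equality at $J=[k]$. Fact~\ref{fact:frank} gives a vector $r^x$ between these two functions. Put $r^z=R-r^x$. Then, for both $b$,
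\[
r^b(J)\ge f^b(J)\ge0,\qquad r^b([k])=f^b([k])\le1 .
\]
Part 2 of Proposition~\ref{prop:converse} now gives weight vectors $w^b$ with $(1-2D^b_J)^2\le w^b(J)$ and $\psi(w^b(J))\le r^b(J)$. Adding the last inequality over $b$ completes the proof.
\end{proof}

\appendix
\section{Non-signalling Boxes Meet the Cut Set Bound}\label{app:ns}

The quadratic constraint in Theorem~\ref{thm:bits} does not follow from the absence of signalling alone. To see this, suppose that $R(J)>1-h(D_J)$ for all nonempty $J$, and put $L_i=\lceil2^{nR_i}\rceil$. Let $U$ be the uniform law on $\{\pm1\}^n$. Let $B_{J,s}$ be the uniform law on the Hamming ball of radius $nD_J$ about $s$. This ball has $2^{nh(D_J)-o(n)}$ points, so for large $n$ we have $L_J\ge2$ and $B_{J,s}\le L_JU$.

Consider the following box. Alice enters $s$ and receives a uniform $m\in\prod_i[L_i]$. Bob enters $(J,m'_J)$. If $m'_J=m_J$, he receives a sample from $B_{J,s}$. Otherwise he receives a sample from the law $(L_JU-B_{J,s})/(L_J-1)$. Each party's output is uniform whatever the two inputs are, so the box is non-signalling. When Alice sends $m_i$ on link $i$ and Bob enters what he receives, his error rate is at most $D_J$ for every $J$. Points on the boundary of the cut set region follow by taking limits.

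\end{document}
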